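# Merit Functions with Positive Definite Hessian at Isolated Solutions of Analytic Variational Inequalities on Semialgebraic Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a merit function for variational inequalities over a closed convex semialgebraic set. Its formula depends only on the set, and at each point it uses finitely many derivatives of the mapping at that point. For a real analytic mapping, it has a positive definite Hessian at a solution if and only if the solution is isolated. Strict complementarity, constraint qualifications and second-order conditions are not needed. For Karush–Kuhn–Tucker (KKT) points with a multiplier below a prescribed bound, we give a version in the primal variables alone, which allows nonunique multipliers. Nonisolated solutions and the trust region subproblem are also treated.

## 1. Introduction

Given $F:R^n\to R^n$ and a nonempty closed convex set $X\subset R^n$, the variational inequality $VI(X,F)$ asks for a point $x^*\in X$ with

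$$F(x^*)^T(y-x^*)\ge 0\quad\text{for all } y\in X. \tag{1.1}$$

When $X$ is a cone, this is the generalized complementarity problem (GCP). A *merit function* is a nonnegative function on the whole space whose zeros are exactly the solutions.

For $X=\{x: g(x)\le0,\ h(x)=0\}$, the KKT system of (1.1) is a GCP in $(x,\lambda,\mu)$ over $R^n\times R^m_+\times R^p$. Peng [17] studied its merit function

$$\psi=|F+\nabla g\,\lambda+\nabla h\,\mu|^2+|h|^2+\sum_{i=1}^m\phi(\lambda_i,-g_i),\qquad \phi(a,b)=\tfrac12\big(\sqrt{a^2+b^2}-a-b\big)^2 .$$

His main result, Theorem 3.3 of [17], says that $\nabla^2\psi$ is positive definite at a solution under three hypotheses: linear independence of the active gradients, a second-order sufficient condition, and strict complementarity. Ordinary Newton and quasi-Newton methods then apply to $\psi$.

Later work weakened these hypotheses for specially designed methods. Regularity of nonsmooth reformulations is studied in [7], [13]. Methods with constrained subproblems allow degenerate and nonunique multipliers, for instance near a noncritical multiplier [8]; see also [3]. Constraint qualifications are avoided in [14], [20] by identifying ranks or active constraints under second-order conditions. Semidefinite programs are treated in [2] under the second-order sufficient and strict Robinson conditions. For analytic equations, deflation restores quadratic convergence at isolated complex roots [10], [15]. These works provide an algorithm, or an auxiliary system attached to one solution. To our knowledge, none provides a single merit function for which Peng's conclusion holds at degenerate solutions.

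Here we recover that conclusion with new merit functions $\Psi_k$, $k=0,1,\dots,\infty$. The function $\psi$ itself cannot serve (Example 5.1). We prove the following.

- Let $X$ be closed, convex and semialgebraic, and let $F$ be analytic. Then $\Psi_\infty$ has a positive definite Hessian at a solution **if and only if the solution is isolated**. For $F\in C^\infty$, a Hölder error bound of any order at an isolated solution suffices (Theorem 3.3).
- For the same analytic problems, at each point of an open dense subset of the solution set, $\Psi_k$ is smooth for large finite $k$, and its Hessian is positive definite on the normal space (Theorem 3.4).
- For smooth constraints and a prescribed bound on the multipliers, there is a version in $x$ alone. Its simplest member $\Psi_0$ uses only $F$, $g$ and $\nabla g$. It satisfies Peng's conclusion with two of his hypotheses deleted and the second-order condition weakened (Theorem 4.2).

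Isolation is necessary for any merit function to have a positive definite Hessian, so the first result has the weakest possible hypothesis on the solution.

Two ingredients are borrowed. One is identification by a threshold, including the logarithmic threshold for analytic problems, from Facchinei, Fischer and Kanzow [6]. The other is deflation [10], [11], [15]. Our contribution is to combine them into a fixed function that equals a smooth sum of squares on a full neighborhood of the solution, although the solution is unknown.

Section 2 contains the tools and Section 3 the construction and main theorem. Section 4 treats inequality constraints and the trust region subproblem. Section 5 gives examples and states the limitations.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\Phi'$ for the Jacobian of $\Phi$. A matrix used as a block of a vector is listed entry by entry. The letter $C$ denotes positive constants that may change from line to line.

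We use the following facts from [4]. Semialgebraic functions of analytic maps are subanalytic on compact balls. So are minima of such continuous functions over a compact box, and distances to subanalytic sets. A subanalytic set is a submanifold near each point of a relatively open dense subset. Finally, we need the Łojasiewicz inequality.

**Theorem 2.1** ([4, Theorem 6.4]). *Let $a,b$ be continuous subanalytic functions on a compact ball, with $b^{-1}(0)\subset a^{-1}(0)$. Then $|a|^\ell\le C|b|$ on the ball for some integer $\ell\ge1$.*

Fix a $C^\infty$ function $\chi:R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. For a positive semidefinite matrix $Y$, define $\chi(Y)$ by applying $\chi$ to the eigenvalues. This depends smoothly on $Y$: cut $\chi$ off below $-1$ and differentiate its Fourier representation under the integral sign.

For a closed set $S$ and a point $x^*\in S$, put $d(x)=\operatorname{dist}(x,S)$ and define the open set

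$$W_\varepsilon=\{(x,t):\ |x-x^*|<\varepsilon,\ d(x)<t<\varepsilon\}.$$

Let $B(x)$ be a $C^\infty$ matrix function near $x^*$, and let $\nu=\dim\ker B(x^*)$. Denote by $P_B(x)$ the orthogonal spectral projector of $B(x)^TB(x)$ for its $\nu$ smallest eigenvalues. Near $x^*$ these eigenvalues are separated from the others, so $P_B$ is $C^\infty$.

**Lemma 2.1.** *Suppose that $B$ has constant rank on $S$ near $x^*$, which is automatic if $x^*$ is isolated in $S$. Then $BP_B=0$ on $S$ near $x^*$, and for small $\varepsilon$,*

$$\chi\big(B(x)^TB(x)/t\big)=P_B(x)\quad\text{on } W_\varepsilon .$$

*Proof.* The $\nu$ smallest eigenvalues vanish on $S$ near $x^*$, which gives the first claim. Singular values are Lipschitz functions of the matrix. Comparing $x$ with a nearest point of $S$, we see that on $W_\varepsilon$ these eigenvalues are at most $Cd(x)^2\le t$. The other eigenvalues are bounded away from zero, hence at least $2t$. □

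Let $\Phi_0$ be a $C^\infty$ map near $x^*$ with $\Phi_0(x^*)=0$. Its *deflation sequence* at $x^*$ is

$$\Phi_{j+1}=(\Phi_j,\ \Phi_j'P_j),\qquad P_j=P_{\Phi_j'}. \tag{2.1}$$

Every $\Phi_j$ vanishes at $x^*$. The next lemma adapts a standard argument on Thom–Boardman singularities [16].

**Lemma 2.2.** *If $\Phi_k'(x^*)\xi=0$, there is a smooth curve $x(s)$ with $x(0)=x^*$, $x'(0)=\xi$ and $\Phi_0(x(s))=O(|s|^{k+2})$.*

*Proof.* For $j=0,\dots,k$, choose a subvector $u_j$ of $\Phi_j$ whose gradients at $x^*$ form a basis of the row space of $\Phi_j'(x^*)$. Since $\Phi_j$ is part of $\Phi_{j+1}$, we can arrange that $u_j$ is part of $u_{j+1}$. Near $x^*$, the set $\{u_k=0\}$ is a manifold with tangent space $\ker\Phi_k'(x^*)$. Take a curve in it with initial velocity $\xi$.

Fix $j<k$ and put $v=x'(s)$ and $w=(I-P_j)v$, with all matrices evaluated at $x(s)$. The matrix obtained by stacking $u_j'$ and $P_j$ is injective at $x^*$, hence uniformly injective nearby. Since $P_jw=0$ and $u_j'v=0$,

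$$|w|\le C|u_j'w|=C|u_j'P_jv|\le C|\Phi_j'P_j|.$$

Therefore

$$\Big|\frac{d}{ds}\Phi_j(x(s))\Big|\le|\Phi_j'P_jv|+|\Phi_j'w|\le C|\Phi_{j+1}(x(s))|.$$

We have $\Phi_k(x(s))=O(s^2)$. Integrating for $j=k-1,\dots,0$ gains one power of $s$ at each step. □

## 3. Merit Functions for GCP and VI

The construction starts from two objects:

- a continuous function $r:R^n\to[0,\infty)$, which is $C^1$ outside its zero set $S$;
- a $C^\infty$ map $f_0(x,t)$ on $R^n\times(0,\infty)$.

Let $J_j(x,t)$ be the Jacobian of $f_j$ with respect to $x$, with $t$ held fixed. Define

$$b_{j+1}=J_j\,\chi(J_j^TJ_j/t),\qquad f_{j+1}=(f_j,b_{j+1}),\qquad E_k=|f_0|^2+\sum_{j=1}^k\chi(jt)|b_j|^2. \tag{3.1}$$

We allow $k=\infty$. Only the terms with $j<2/t$ contribute, so every $E_k$ is $C^\infty$. For $x\notin S$ put

$$t=t(x)=\frac1{\log(3+1/r(x))},\qquad E=E_k(x,t(x)),$$

$$\Psi_k(x)=\chi(E/t)\,E+\big(1-\chi(E/t)\big)\,t+\chi(E/r^2)\,r^2. \tag{3.2}$$

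On $S$ put $\Psi_k=0$.

**Lemma 3.1.** *For $0\le k\le\infty$, the function $\Psi_k$ is continuous and nonnegative, has zero set $S$, and is $C^1$ outside $S$. If it is twice differentiable at $x^*\in S$ with positive definite Hessian, then $x^*$ is isolated in $S$.*

*Proof.* The sum of the first two terms in (3.2) lies between $\min\{E,t\}$ and $2t$. The third term equals $r^2$ when $E\le r^2$. Hence

$$\min\{r^2,t\}\le\Psi_k\le 2t+r^2\quad\text{outside } S.$$

Since $t\to0$ as $r\to0$, the first assertion follows. The second follows from Taylor's formula. □

The next lemma shows that, near a suitable solution, the thresholds disappear from the formula.

**Lemma 3.2.** *Let $x^*\in S$. Assume that:*

(i) *$d^L\le Cr$ and $r\le Cd^2$ near $x^*$, for some $L>0$;*

(ii) *$f_0(x,t)=\Phi_0(x)$ on some $W_\varepsilon$, where $\Phi_0$ is $C^\infty$ and vanishes on $S$ near $x^*$;*

(iii) *$S$ is a submanifold near $x^*$, and for some finite $\kappa$ the maps (2.1) satisfy the following: each of $\Phi_0',\dots,\Phi_\kappa'$ has constant rank on $S$ near $x^*$, and $\ker\Phi_\kappa'(x^*)$ is the tangent space $T$ of $S$ at $x^*$.*

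*Then for every finite $k\ge\kappa$ we have $\Psi_k=|\Phi_k|^2$ near $x^*$, and $\nabla^2\Psi_k(x^*)$ is positive semidefinite with kernel $T$. If $x^*$ is isolated, then $\Psi_k=|\Phi_\kappa|^2$ near $x^*$ for all $\kappa\le k\le\infty$, and the Hessian is positive definite.*

*Proof.* We show by induction that $\Phi_j$ vanishes on $S$ near $x^*$ and that $f_j=\Phi_j$ on $W_\varepsilon$, for some $\varepsilon$ depending on $j$. Suppose this holds for $j$. Since $W_\varepsilon$ is open, $J_j=\Phi_j'$ there.

The rank of $\Phi_j'$ is constant on $S$ near $x^*$. For $j\le\kappa$ this is assumed. For $j>\kappa$, the rank is at least $n-\dim T$ because $\Phi_j$ contains $\Phi_\kappa$, and at most $n-\dim T$ because $\Phi_j$ vanishes on $S$. Lemma 2.1 now gives the claim for $j+1$.

Fix a finite $k\ge\kappa$ and decrease $\varepsilon$ so that $k\varepsilon\le1$. Then $E_k=|\Phi_k|^2$ on $W_\varepsilon$, and $\ker\Phi_k'(x^*)=T$. If $\bar x$ is a nearest point of $S$ to $x$, then $x-\bar x$ is normal to $S$ at $\bar x$. Expanding $\Phi_k$ at $\bar x$ gives

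$$d(x)/C\le|\Phi_k(x)|\le Cd(x)\quad\text{near } x^*. \tag{3.3}$$

By (i), $t(x)\to0$ and $d(x)/t(x)\to0$ as $x\to x^*$ outside $S$. Thus $(x,t(x))\in W_\varepsilon$ for such $x$ close to $x^*$. By (3.3) and (i), these points also satisfy $2r^2\le E\le t$. Formula (3.2) therefore reduces to $\Psi_k=|\Phi_k|^2$. This identity also holds on $S$, where both sides vanish. The Hessian at $x^*$ is $2\Phi_k'(x^*)^T\Phi_k'(x^*)$, whose kernel is $T$.

If $x^*$ is isolated, then $\Phi_\kappa'(x^*)$ is injective. For small $\varepsilon$, all eigenvalues of $J_\kappa^TJ_\kappa$ are at least $2t$ on $W_\varepsilon$, so $b_{\kappa+1}=0$ on this open set. It follows that $J_{\kappa+1}^TJ_{\kappa+1}=J_\kappa^TJ_\kappa$ there. By induction, all later blocks vanish on the *same* set $W_\varepsilon$. Hence $E_k=|\Phi_\kappa|^2$ on $W_\varepsilon$ for all $\kappa\le k\le\infty$, and the preceding paragraph applies. □

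We now choose $r$ and $f_0$ for problem (1.1). Let $X$ be closed, convex and semialgebraic, and let $F$ be $C^\infty$. With $\Pi_X$ the projection onto $X$, put

$$\rho(x,v)=x-\Pi_X(x-v),\qquad \mathcal R(x)=\rho(x,F(x)).$$

The map $\rho$ is Lipschitz and semialgebraic, and the zeros of $\mathcal R$ are the solutions of (1.1). Take for $r$ any $C^1$ function with

$$|\mathcal R|^2/C\le r\le C|\mathcal R|^2. \tag{3.4}$$

One choice is the D-gap function [18], [21],

$$r=\gamma_1-\gamma_2,\qquad \gamma_a(x)=\max_{y\in X}\{F(x)^T(x-y)-\tfrac a2|x-y|^2\},$$

which satisfies $|\mathcal R|^2/8\le r\le|\mathcal R|^2/2$. For a KKT system one may take $r=\psi$, by [19].

The set $\Sigma=\rho^{-1}(0)$ is semialgebraic. Fix polynomials $p_1,\dots,p_s$ in $(x,v)$ whose signs, in $\{-,0,+\}$, determine membership in $\Sigma$. They depend only on $X$, and in the usual cases they are explicit:

- For a box $\prod_i[\alpha_i,\beta_i]$, possibly unbounded, we take all $v_i$, together with $x_i-\alpha_i$ and $\beta_i-x_i$ for the finite bounds.
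- For the positive semidefinite cone, we take $\operatorname{tr}(xv)$ and the coefficients of the characteristic polynomials of $x$ and $v$.

Put $\pi_i(x)=p_i(x,F(x))$ and

$$f_0(x,t)=\big(\chi(\pi_i(x)^2/t)\,\pi_i(x)\big)_{i=1}^s. \tag{3.5}$$

Our main result is the following.

**Theorem 3.3.** *Let $X$ be closed, convex and semialgebraic, let $F$ be $C^\infty$, and define $\Psi_k$ by (3.1), (3.2), (3.4) and (3.5). Let $x^*$ solve $VI(X,F)$. Then $x^*$ is a global minimizer of every $\Psi_k$, and the following hold.*

(a) *Suppose that $|x-x^*|^\ell\le C|\mathcal R(x)|$ near $x^*$ for some integer $\ell\ge1$. Then there is a finite $\kappa$ such that, for $\kappa\le k\le\infty$, the function $\Psi_k$ is $C^\infty$ near $x^*$, $\nabla\Psi_k(x^*)=0$, and $\nabla^2\Psi_k(x^*)$ is positive definite. For a box with the polynomials listed above, one can take $\kappa=\ell-1$.*

(b) *Suppose that $F$ is real analytic. Then $\Psi_\infty$ is $C^\infty$ near $x^*$ with positive definite Hessian at $x^*$ if and only if $x^*$ is an isolated solution.*

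*Proof.* The first statement is contained in Lemma 3.1.

Let $z^*=(x^*,F(x^*))$ and $Z=\{i:p_i(z^*)=0\}$. Let $\Phi_0$ have components $\pi_i$ for $i\in Z$ and $0$ otherwise. On a small closed ball around $z^*$, the polynomials $p_i$ with $i\notin Z$ keep their signs. A point of this ball with $p_Z=(p_i)_{i\in Z}=0$ thus has the same sign pattern as $z^*$, and so belongs to $\Sigma$. Theorem 2.1 gives $|\rho|^N\le C|p_Z|$ on the ball for some integer $N\ge1$. Hence

$$|\mathcal R(x)|^N\le C|\Phi_0(x)|\quad\text{near } x^*. \tag{3.6}$$

For a box, $p_Z$ is affine, so the distance to $\{p_Z=0\}$ is at most $C|p_Z|$. Since $\rho$ is Lipschitz, (3.6) then holds with $N=1$.

In case (a), $x^*$ is isolated. Condition (i) of Lemma 3.2 follows from (3.4), the error bound and the local Lipschitz continuity of $\mathcal R$. Condition (ii) follows from Lemma 2.1, applied to each $1\times1$ matrix $\pi_i$. For (iii), put $\kappa=\ell N-1$. By (3.6),

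$$|x-x^*|^{\kappa+1}\le C|\Phi_0(x)|\quad\text{near } x^*.$$

If $\Phi_\kappa'(x^*)$ had a nonzero kernel vector, the curve of Lemma 2.2 would give $|s|^{\kappa+1}\le C|s|^{\kappa+2}$ for small $s$, which is impossible. So (iii) holds with $T=\{0\}$, and Lemma 3.2 proves (a).

In case (b), necessity is in Lemma 3.1. If $x^*$ is isolated, Theorem 2.1 applied to $|x-x^*|$ and $|\mathcal R(x)|$ gives the hypothesis of (a). □

Under the hypotheses of [17, Theorem 3.3], the KKT system is a problem over a box with $\ell=1$, so $\Psi_0$ already suffices. For analytic data, part (b) covers every isolated KKT triple, as well as isolated solutions of second-order cone and semidefinite complementarity problems. If all solutions of such a problem are isolated, then $\Psi_\infty$ is $C^1$ on the whole space.

Whenever (a) applies, $\Psi_k$ is smooth and strongly convex near $x^*$ for $k\ge\kappa$. Unmodified Newton iterations on $\Psi_k$ then converge locally quadratically. BFGS with unit steps converges locally superlinearly if its initial matrix is close to the Hessian [5].

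At a nonisolated solution, the most one can ask for is definiteness in the normal directions. We obtain this at generic solutions. Deflation along solution sets of polynomial systems is studied in [11].

**Theorem 3.4.** *In the setting of Theorem 3.3, let $F$ be real analytic. The solution set $S$ has a relatively open dense subset such that, at each point $x^*$ of this subset, the following holds. The set $S$ is a submanifold near $x^*$. For every sufficiently large finite $k$, the function $\Psi_k$ is $C^\infty$ near $x^*$, and $\nabla^2\Psi_k(x^*)$ is positive semidefinite with kernel equal to the tangent space of $S$.*

*Proof.* If the hypotheses of Lemma 3.2 hold at a point of $S$, they hold at nearby points of $S$, with the same maps $\Phi_0,\dots,\Phi_\kappa$. It therefore suffices to verify them at some point of each nonempty relatively open set $U\subset S$. We shrink $U$ finitely many times.

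First make $U$ a submanifold. Choose a point of $U$ at which $Z(x)=\{i:\pi_i(x)=0\}$ has the fewest elements, and shrink $U$ around it so that $Z$ is constant. Define $\Phi_0$ as in the previous proof. It vanishes on $U$, and (ii) holds at every point of $U$ by Lemma 2.1.

Theorem 2.1 gives $d^\ell\le C|\mathcal R|$ locally for some $\ell$, and hence (i). By (3.6), after shrinking $U$ again, there is a finite $\kappa$ with

$$d(x)^{\kappa+1}\le C|\Phi_0(x)|\quad\text{on an open set containing } U. \tag{3.7}$$

For $j=0,\dots,\kappa$ in turn, choose a point of $U$ where $\Phi_j'$ has maximal rank. Shrink $U$ around it so that this rank is constant and the map $\Phi_{j+1}$ of (2.1) is defined near $U$. Then $\Phi_{j+1}$ vanishes on $U$. Because the ranks are constant, the maps obtained form the deflation sequence at every point $x^*$ of the final set $U$.

Let $\Phi_\kappa'(x^*)\xi=0$. By (3.7), the curve of Lemma 2.2 satisfies $d(x(s))=o(s)$, so $\xi$ is tangent to $S$. Conversely, tangent vectors lie in the kernel, since $\Phi_\kappa$ vanishes on $U$. This proves (iii). □

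An exceptional set is unavoidable. For $X=R_+$ and $F=0$ we have $S=[0,\infty)$. Every merit function that is twice differentiable at $0$ then has second derivative zero there.

## 4. Application to Inequality Constraints and the Trust Region Subproblem

A KKT triple is not isolated if its multiplier is not unique. We remove this restriction by working with $x$ alone.

Let $F$ and $g:R^n\to R^m$ be $C^\infty$, and let $X=\{x:g(x)\le0\}$, which need be neither convex nor semialgebraic. Since no constraint qualification is used, an equality can be written as two inequalities. Put $L(x,\lambda)=F(x)+\nabla g(x)\lambda$, and for $x\in X$ let

$$\Lambda(x)=\{\lambda\ge0:\ L(x,\lambda)=0,\ \lambda_ig_i(x)=0 \text{ for all } i\}.$$

Fix $\omega>0$ and let $S_\omega$ be the set of $x\in X$ with a multiplier in $[0,\omega]^m$. Some restriction of this kind is needed, because the set of all KKT points may fail to be closed. For $F=(-1,0)$ and $g=x_1x_2$, it is the ray $x_1=0$, $x_2>0$.

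With $z(x,\lambda)=(L(x,\lambda),\lambda_1g_1(x),\dots,\lambda_mg_m(x))$ and $g_+=\max\{g,0\}$, define

$$r(x)=\min_{\lambda\in[0,\omega]^m}\frac{|z(x,\lambda)|^2+|g_+(x)|^2}{1+m\omega^2-|\lambda|^2}. \tag{4.1}$$

This function is continuous and has zero set $S_\omega$. Where $r(x)>0$, every minimizer also minimizes the strictly convex function $|z(x,\lambda)|^2+r(x)|\lambda|^2$ over the box. The minimizer is therefore unique, and $r$ is $C^1$ there by Danskin's theorem.

We also need to detect which constraints admit a positive multiplier. Wright [20] does this with linear programs. To obtain smooth dependence on $x$, we use a barrier:

$$\lambda(x,t)=\arg\min_{\lambda>0}\Big\{\frac{|z(x,\lambda)|^2}{t^2}+\frac{|\lambda|^2}2-\sum_i\log\lambda_i\Big\}.$$

The objective is strongly convex, so $\lambda(x,t)$ is $C^\infty$ by the implicit function theorem. Put

$$M=\nabla g(x)\operatorname{diag}\big(1-\chi(\lambda_i(x,t)^2/t)\big),\qquad Q=\chi(MM^T/t),$$

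$$f_0=\Big(\big(\chi(g_i^2/t)\,g_i\big)_{i=1}^m,\ QF,\ QM\Big). \tag{4.2}$$

In this section $\Psi_k$ is built from (4.1) and (4.2), and $S=S_\omega$.

**Assumption.** *The point $x^*\in X$ has a multiplier whose components are all less than $\omega$.*

Write $\Lambda=\Lambda(x^*)$ and

$$I_0=\{i:g_i(x^*)=0\},\qquad I_+=\{i:\lambda_i>0\text{ for some }\lambda\in\Lambda\}\subset I_0.$$

By convexity, there is $\lambda^\circ\in\Lambda$ with support $I_+$ and all components less than $\omega$. Let $D(x)$ be $\nabla g(x)$ with the columns outside $I_+$ replaced by zero, and let $P=P_{D^T}$. Define

$$\Phi_0=(g_{I_0},\ PF,\ PD),$$

where $g_{I_0}$ is padded with zeros. Since $P(x^*)$ projects onto $\ker D(x^*)^T$ and $F(x^*)=-D(x^*)\lambda^\circ$, we have $\Phi_0(x^*)=0$.

**Lemma 4.1.** *Under the Assumption, $r\le C|\Phi_0|^2\le C|x-x^*|^2$ near $x^*$. If $x^*$ is isolated in $S_\omega$, then $f_0=\Phi_0$ on $W_\varepsilon$ for small $\varepsilon$.*

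*Proof.* The subspace $\ker P(x)$ is invariant under $DD^T$, and $DD^T$ is uniformly invertible on it for $x$ near $x^*$. Solve

$$DD^Tw=-(I-P)(F+D\lambda^\circ),\qquad w\in\ker P,$$

and put $\lambda=\lambda^\circ+D^Tw$. Then $w=O(|x-x^*|)$. Hence $\lambda$ is supported in $I_+$ and belongs to $[0,\omega]^m$ for $x$ near $x^*$. Moreover,

$$L(x,\lambda)=PF+PD\lambda=O(|\Phi_0|).$$

The terms $\lambda_ig_i$ and $g_+$ are $O(|g_{I_0}|)$. This proves the first assertion.

Now let $x^*$ be isolated and $(x,t)\in W_\varepsilon$, so that $|x-x^*|<t$. Put $\lambda=\lambda(x,t)$, $z=z(x,\lambda)$ and $z^\circ=z(x,\lambda^\circ)$. Then $|z^\circ|\le Ct$. Since $z(x,\cdot)$ is affine, multiplying the optimality condition for $\lambda$ by $\lambda-\lambda^\circ$ gives

$$\frac2{t^2}z^T(z-z^\circ)+\lambda^T(\lambda-\lambda^\circ)+\sum_i\frac{\lambda_i^\circ}{\lambda_i}=m.$$

Consequently,

$$\frac{|z|^2}{t^2}+\frac{|\lambda|^2}2+\sum_i\frac{\lambda_i^\circ}{\lambda_i}\le m+\frac{|z^\circ|^2}{t^2}+\frac{|\lambda^\circ|^2}2\le C.$$

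Thus $\lambda$ is bounded, $\lambda_i\ge1/C$ for $i\in I_+$, and $|z(x^*,\lambda)|\le Ct$.

Hoffman's bound [12] says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Applied to $\Lambda=\{\lambda\ge0:z(x^*,\lambda)=0\}$, it gives $\lambda_i\le Ct$ for $i\notin I_+$. For small $\varepsilon$ we therefore have $M=D$. Lemma 2.1, applied to $D^T$ and to each $g_i$, finishes the proof. □

Let $H(\lambda)$ be the Jacobian of $L(\cdot,\lambda)$ at $x^*$, and let

$$K=\{\xi:\ F(x^*)^T\xi=0,\ \nabla g_i(x^*)^T\xi\le0\text{ for } i\in I_0\}$$

be the critical cone. We use the following condition.

**(N)** *There is no pair $\xi\in K\setminus\{0\}$, $\bar\lambda\in\Lambda$ such that*

$$\zeta^TH(\bar\lambda)\xi\ge0\ \text{ for all }\zeta\in K,\qquad \xi^TH(\lambda)\xi\le0\ \text{ for all }\lambda\in\Lambda.$$

This is a condition of the type used for isolated calmness in [9]. It holds if each nonzero $\xi\in K$ satisfies $\xi^TH(\lambda)\xi>0$ for some $\lambda\in\Lambda$, which may depend on $\xi$. In particular, it follows from the second-order assumption of [17].

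**Theorem 4.2.** *Let $F,g$ be $C^\infty$ and let the Assumption hold.*

(a) *If $|x-x^*|^{2\ell}\le Cr(x)$ near $x^*$ for an integer $\ell\ge1$, then $\Psi_k$ is $C^\infty$ near $x^*$ with positive definite Hessian at $x^*$ for $\ell-1\le k\le\infty$. If $F,g$ are real analytic, $\Psi_\infty$ has this property if and only if $x^*$ is isolated in $S_\omega$.*

(b) *If* (N) *holds, then every $\Psi_k$, including $\Psi_0$, equals $|\Phi_0|^2$ near $x^*$ and has a positive definite Hessian at $x^*$.*

*Proof.* (a) The point $x^*$ is isolated, and Lemma 4.1 gives conditions (i) and (ii) of Lemma 3.2. It also gives $|x-x^*|^\ell\le C|\Phi_0(x)|$. By Lemma 2.2, $\Phi_{\ell-1}'(x^*)$ is injective, so Lemma 3.2 applies. For analytic data $r$ is subanalytic, and the last assertion follows from Theorem 2.1 and Lemma 3.1.

(b) We first prove that $|x-x^*|^4\le Cr(x)$ near $x^*$, by a second-order argument of the kind used in [1]. In what follows, $F$ and $\nabla g$ without an argument are evaluated at $x^*$.

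Suppose the bound fails. Then there are points $x_j=x^*+\delta_j\xi_j$ with $\delta_j\downarrow0$, $|\xi_j|=1$ and $r(x_j)=o(\delta_j^4)$. Let $\lambda^j$ attain the minimum in (4.1). Passing to a subsequence, $\xi_j\to\xi$ and $\lambda^j\to\bar\lambda\in\Lambda$. We have

$$L(x_j,\lambda^j)=o(\delta_j^2),\qquad g_+(x_j)=o(\delta_j^2),\qquad \lambda^j_ig_i(x_j)=o(\delta_j^2). \tag{4.3}$$

Hence $\nabla g_i^T\xi\le0$ for $i\in I_0$. If $i\notin I_0$ or $\nabla g_i^T\xi<0$, then $|g_i(x_j)|\ge\delta_j/C$, so $\lambda_i^j=o(\delta_j)$ and $\bar\lambda_i=0$. It follows that $F^T\xi=-\bar\lambda^T\nabla g^T\xi=0$, and so $\xi\in K$.

Expanding the first relation in (4.3) gives

$$F+\nabla g\,\lambda^j=-\delta_jH(\bar\lambda)\xi+o(\delta_j). \tag{4.4}$$

Multiply (4.4) by $\zeta\in K$. The left side becomes $\sum_i\lambda_i^j\nabla g_i^T\zeta$. This is at most $o(\delta_j)$, and it equals $o(\delta_j)$ when $\zeta=\xi$. Thus $\zeta^TH(\bar\lambda)\xi\ge0$ for all $\zeta\in K$, and $\xi^TH(\bar\lambda)\xi=0$.

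Let $\lambda\in\Lambda$. By (4.3), $(\lambda-\lambda^j)^Tg(x_j)\le o(\delta_j^2)$. Expand the left side at $x^*$:

- The constant term is $-(\lambda^j)^Tg(x^*)\ge0$.
- The linear term is $-\delta_j\xi_j^T(F+\nabla g\,\lambda^j)$. It is $o(\delta_j^2)$ by (4.4) and $\xi^TH(\bar\lambda)\xi=0$.
- The remaining terms equal $\frac12\delta_j^2\,\xi^T(H(\lambda)-H(\bar\lambda))\xi+o(\delta_j^2)$.

Therefore $\xi^TH(\lambda)\xi\le0$ for all $\lambda\in\Lambda$, contradicting (N). This proves the bound, and with Lemma 4.1 it gives conditions (i) and (ii) of Lemma 3.2.

It remains to show that $\Phi_0'(x^*)$ is injective. Let $\Phi_0'(x^*)\xi=0$. Then $\nabla g_i^T\xi=0$ for $i\in I_0$, so $\xi\in K$. For $\lambda\in\Lambda$, the map

$$x\mapsto P(x)L(x,\lambda)=P(x)F(x)+P(x)D(x)\lambda$$

is a fixed linear function of $\Phi_0(x)$. Differentiating it along $\xi$ and using $L(x^*,\lambda)=0$, we get $P(x^*)H(\lambda)\xi=0$.

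Every $\zeta\in K$ satisfies $\sum_i\lambda_i^\circ\nabla g_i^T\zeta=0$, a sum of nonpositive terms. Hence $D(x^*)^T\zeta=0$, that is, $P(x^*)\zeta=\zeta$. So $\zeta^TH(\lambda)\xi=0$ for all $\zeta\in K$ and $\lambda\in\Lambda$, and (N) forces $\xi=0$. Lemma 3.2 now applies with $\kappa=0$. □

For $\Psi_0$, the proof of (b) needs only $F\in C^1$ and $g\in C^2$. In that case $\Phi_0$ is $C^1$, and (3.3) follows from the injectivity of $\Phi_0'(x^*)$. Since $\Phi_0(x^*)=0$, the function $|\Phi_0|^2$ is still twice differentiable at $x^*$, with the same Hessian. Thus the smoothness assumed in [17] is enough for the conclusion at $x^*$.

Consider now the trust region subproblem treated in [17]:

$$\min\ a^Tx+\tfrac12x^TBx\quad\text{subject to}\quad |x|^2\le\alpha_1,\quad |A^Tx+c|^2\le\alpha_2 .$$

Its feasible set is convex and semialgebraic, and $F(x)=a+Bx$ is affine. Theorem 3.3(b) therefore applies at every isolated stationary point, even if $B$ is indefinite or no multiplier exists.

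If $B$ is positive definite and a strictly feasible point exists, then multipliers exist and $H(\lambda)=B+2\lambda_1I+2\lambda_2AA^T$ is positive definite. For large $\omega$, Theorem 4.2(b) shows that $\Psi_0$ suffices. This includes the cases where the two constraint gradients are parallel or an active constraint has a zero multiplier.

## 5. Examples

The following computations are exact. We report no numerical experiments.

**Example 5.1.** Let $F(x)=x$ and $g(x)=-x$. Strict complementarity fails at the KKT pair $(0,0)$. On the line $\lambda=x$ we have $\psi=(\sqrt2|x|-x)^2$, so $\psi$ is not twice differentiable at the origin. The construction of Section 3, applied to the KKT system, gives near the origin

$$\Psi_0=(x-\lambda)^2+\lambda^2+x^2 .$$

No formula that is smooth in the data can achieve this. Replace $F$ by $x-a$. Suppose that $\Theta(x,\lambda,a)\ge0$ vanishes at the KKT pairs and is twice differentiable at the origin. It vanishes on the rays spanned by $(1,0,1)$ and $(0,1,-1)$, so its positive semidefinite Hessian annihilates both vectors. It then annihilates their sum $(1,1,0)$, and the Hessian in $(x,\lambda)$ is singular.

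**Example 5.2.** In $R^3$, write $(x_1,x_2)=(\sigma\cos\theta,\sigma\sin\theta)$ and let

$$F=(0,0,1),\qquad g_i=\sigma^2\cos(2\theta+2\pi i/3)-x_3,\quad i=1,2,3.$$

These constraints are quadratic polynomials. At $x^*=0$ their gradients coincide, and $\Lambda$ is the unit simplex. On $K=\{\xi_3=0\}$ every $H(\lambda)$ has trace zero, so no multiplier satisfies the second-order condition of [17].

Nevertheless (N) holds, because $\max_i\cos(2\theta+2\pi i/3)\ge1/2$. Here $P=\operatorname{diag}(1,1,0)$ near the origin. For $\omega>1/3$, Theorem 4.2(b) gives near the origin

$$\Psi_0=12(x_1^2+x_2^2)+3x_3^2+\tfrac32(x_1^2+x_2^2)^2 .$$

**Example 5.3.** Let $X=R$ and $F(x)=x^\ell$ with $\ell\ge2$. For $k\le\ell-2$, the components of $\Phi_k$ are derivatives of $F$ of order at most $k$, and $\Psi_k=O(x^4)$. So the value $\kappa=\ell-1$ in Theorem 3.3(a) cannot be lowered for this construction.

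Like the theorem of [17], our Hessian results are local. The functions $\Psi_k$ may have stationary points that are not solutions. At solutions not covered by the theorems, we have proved only continuity. The neighborhoods may be very small, and each deflation step multiplies the length of $f_j$ by $n+1$. For computation, the natural candidate is $\Psi_0$, which involves no deflation step.
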